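\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\E{{\bf E}}\def\P{{\rm P}}\def\X{{\cal X}}\def\M{{\cal M}}
\def\e{{\rm e}}\def\eps{\varepsilon}

\begin{document}
\title{\bf On Instantaneous Bounds for Bayesian\\ and Universal Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The classical guarantees for Bayesian sequence prediction control the error
summed over time and say little about any given step. We bound the expected
Kullback--Leibler error $d_n$ of the Bayes mixture at every step $n$, for
dependent data and without entropy or testing conditions. Suppose that the
true and the candidate environments have conditional densities uniformly
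bounded above and away from zero, and that their dependence on the past fades
at a common summable rate. Then $d_n\le C\sqrt{D_n/n}$ for every prior and
every alphabet, where $D_n$ is the total error. This order is optimal for
large alphabets. If dependence at distance $k$ fades like $k^{-\alpha}$, there
is a transition at $\alpha=1/2$. Above it, any fixed positive prior weight on
the truth gives an error polynomially small in $n$. Below it, no predictor can
guarantee better than a power of $1/\log n$, even for classes of two binary
environments. Finally, on a finite alphabet all assumptions on the environment
can be dropped if each observation is, independently with a known probability
$\eps\in(0,1)$, a spurious random symbol of known distribution. Solomonoff's
mixture, passed through the same noise, then has error
$O_\eps(K(\mu)/\sqrt n)$ at every step in every computable environment $\mu$.
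\end{abstract}

{\small\tableofcontents}

\begin{center}\small\bf Keywords\end{center}
\begin{quote}\small
Sequence prediction, Bayes mixture, instantaneous bounds, individual risk,
infinite memory, hidden Markov models, Solomonoff prior, magic numbers.
\end{quote}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\begin{quote}\it
``Are Bayes rules consistent in information?''\par
\hfill --- {\sl Andrew Barron (1987)}
\end{quote}

A forecaster has studied ten thousand days of weather. How good is her forecast
for tomorrow? An ornithologist has recorded a long series of ravens. How far
can he trust his prediction for the next one? Each of them has a fixed amount
of dependent data and cares about one particular step.

The general theory of Bayesian prediction answers a different question. If the
true environment $\mu$ has prior weight $w_\mu$, then the expected errors of
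all steps add up to at most $\ln w_\mu^{-1}$ \cite{Sol78,Hut07}. Nothing
prevents a good part of this sum from being spent tomorrow. Hutter
\cite{Hut07} therefore asked for \emph{instantaneous} bounds. He announced one
for i.i.d.\ classes on a finite alphabet (his Eq.~14), and proved one for
Solomonoff's prior $M$ on individual sequences (his Eq.~17). The latter shows
that $M(0|1^n)$ is of order $2^{-K(n)}$, so the error spikes at ``magic
numbers'' $n$ of low Kolmogorov complexity $K(n)$. He suggested that
uncertainty about the number of observations should remove the spikes.

The same gap is known in statistics. Barron \cite{Bar87} showed for i.i.d.\
data that prior mass near the truth makes the error vanish on average over
time, and asked whether it vanishes step by step. Gr\"unwald and Kot{\l}owski
\cite{GK11} posed the passage from cumulative to individual risk as an open
problem. For dependent data, prior mass is known to give time-averaged bounds
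\cite{MH12,RH06}, and dominance with decreasing coefficients does not give
stepwise convergence \cite{RH06}. The usual routes to a bound at a fixed $n$
add a condition or change the predictor. One assumes tests and limits the
entropy of the class \cite{GV07}, or tempers the likelihood \cite{Zha06}, or
averages several predictors \cite{HJW23}.

This paper proves instantaneous bounds for the Bayes mixture itself, on
dependent data, with no condition on the size of the class. All upper bounds
come from one idea. We lengthen a record of $n-1$ observations by inserting a
forged symbol at a random place. The forgery contains no new information. If it
is hard to detect, then a genuine $n$-th observation cannot contain much
either.

Section~\ref{secB} turns this idea into an inequality. Section~\ref{secF}
treats environments with fading memory. It contains the main result,
Theorem~\ref{thMain}, a lower bound of the same order, and the transition in
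the decay rate of the memory. Section~\ref{secU} treats arbitrary environments
and the universal prior. It confirms Hutter's suggestion for all computable
environments, provided the uncertainty about the count comes from spurious
entries in the record. Section~\ref{secD} discusses the limits of the results.
The longer proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bayesian Sequence Prediction}\label{secB}

We fix the setting and prove two short lemmas that are used throughout.

\paradot{Notation}
The alphabet $\X$ is a finite set or a standard Borel space, with a reference
probability measure $\kappa$. Integrals over symbols and strings are with
respect to $\kappa$ and its powers. We write $x_{s:t}=x_s\dots x_t$ and
$x_{<t}=x_{1:t-1}$. The string $x_{-i}$ is $x$ with its $i$-th symbol removed,
and $x_{-I}$ is $x$ with all positions in $I$ removed.

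An environment, or measure, $\nu$ is given by the densities $\nu(x)$ of its
initial segments. Thus $\int\nu(xa)\,da=\nu(x)$, and the empty string has
value $1$. For a semimeasure these two equalities are relaxed to $\le$. We put
$\nu(a|x)=\nu(xa)/\nu(x)$. On a finite alphabet one may take $\kappa$ uniform,
and densities are then rescaled probabilities. The true environment $\mu$ is a
measure, and $\E$ is expectation under $\mu$.

\paradot{Total and instantaneous error}
Let $w$ be a prior of total mass in $(0,1]$ on a measurably parametrized class
$\M$, and let $\xi(x)=\int\nu(x)\,w(d\nu)$ be the Bayes mixture. We write
$w_\mu$ for the weight of $\mu$. Define
\[
 Y(x)=\ln\frac{\mu(x)}{\xi(x)}\quad(x\in\X^n),\qquad D_n=\E[Y],\qquad
 d_n=D_n-D_{n-1}=\E\ln\frac{\mu(x_n|x_{<n})}{\xi(x_n|x_{<n})}.
\]
When the pair has to be named we write $D_n(\mu\|\xi)$ and $d_n(\mu\|\xi)$.
The squared Hellinger distance
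$h_n=\int(\sqrt{\xi(a|x_{<n})}-\sqrt{\mu(a|x_{<n})})^2da$ satisfies
$\E[h_n]\le d_n$, and it controls the excess loss of Bayesian decisions under
any bounded loss \cite[Eq.~8]{Hut07}. If $\xi\ge\e^{-L}\mu$, then
\begin{equation}\label{eqY}
 Y\le L,\qquad D_n\le L,\qquad \E[\max(-Y,0)^2]\le2 .
\end{equation}
The last bound holds because $\E[\e^{-Y}]\le1$, so that
$\P[Y<-y]\le\e^{-y}$.

\paradot{Forging an observation}
Let $W$ be a Markov kernel from $\X^{n'}$ to $\X^n$. Write $W\rho$ for the
density of the output when the input has density $\rho$. We call
$S^W_\rho=W\rho/\rho-1$, a function on $\X^n$, the \emph{score} of $W$
under $\rho$.

\begin{lemma}\label{leK}
If $\mu$ and $\xi$ are bounded and bounded away from zero on $\X^{n'}$ and
$\X^n$, then
\[
 D_n-D_{n'}+\E[S^W_\mu\,Y]\;\le\;\E[S^W_\xi].
\]
\end{lemma}

\begin{proof}
Apply the data processing inequality, and then $\ln u\ge1-1/u$ with
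$u=\frac{W\mu}{W\xi}\cdot\frac\xi\mu$:
\[
 D_{n'}\ge\int W\mu\,\ln\frac{W\mu}{W\xi}
 \ge\int\Big(W\mu\cdot Y+W\mu-W\xi\cdot\frac\mu\xi\Big)
 =D_n+\E[S^W_\mu Y]-\E[S^W_\xi].\qedhere
\]
\end{proof}

The most important kernel takes $n-1$ symbols and inserts a
$\kappa$-distributed symbol at a uniformly random place. We denote its score by
$S_\rho$. For this kernel the lemma reads
\begin{equation}\label{eqIns}
 d_n\;\le\;\E[S_\xi]-\E[S_\mu Y],\qquad
 S_\rho(x)=\frac1n\sum_{i=1}^n\frac{\rho(x_{-i})}{\rho(x)}-1 .
\end{equation}
Measuring the value of extra observations by how well they can be simulated
goes back to Le Cam \cite{LC74}. For i.i.d.\ data it is now studied as sample
amplification \cite{AGSV20}.

\paradot{Averaging over the posterior}
Since $W$ is linear, $S^W_\xi(x)$ is the posterior mean of $S^W_\nu(x)$. Each
hypothesis can therefore be analyzed under its own distribution. This is why
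the size of $\M$ plays no role.

\begin{lemma}\label{leP}
Suppose that for each $\nu\in\M$ the function $A_\nu$ on $\X^n$ is a sum of at
most $n$ martingale differences under $\nu$, each of absolute value at most
$c$. Let $A_\xi=\int A_\nu\,\nu\,w(d\nu)/\xi$. Then
$\E[A_\xi]\le c\sqrt{2nD_n}$.
\end{lemma}

\begin{proof}
This is the Donsker--Varadhan change of measure. For $\lambda>0$, Jensen's
inequality, used twice, and the Azuma--Hoeffding bound give
\[
 \lambda\E[A_\xi]-D_n\le\ln\int\xi\,\e^{\lambda A_\xi}
 \le\ln\int\Big(\int\nu\,\e^{\lambda A_\nu}\Big)w(d\nu)
 \le\tfrac12\lambda^2nc^2 .
\]
Now optimize over $\lambda$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Environments with Fading Memory}\label{secF}

We now consider environments that are noisy and gradually forget the past.
Their mixture need not forget anything, since it learns. We show that its total
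error nevertheless controls its error at each step, and then ask how slowly the
memory may fade.

\paradot{Memory profiles}
Let $\gamma_0\ge\gamma_1\ge\dots\ge0$. We say that a measure $\nu$ \emph{has
profile} $\gamma$ if
\begin{equation}\label{eqProf}
 |\ln\nu(a|x)|\le\gamma_0\qquad\mbox{and}\qquad
 |\ln\nu(a|x)-\ln\nu(a|x')|\le\gamma_k
\end{equation}
for all $k\ge0$, all symbols $a$, and all finite histories $x,x'$ that end in
the same $k$ symbols. The two histories may differ in length, so
\eqref{eqProf} also limits the dependence on absolute time. Stationarity is not
required. The condition $\sum_k\gamma_k<\infty$ is the classical condition of
summable variations \cite{DF37}.

A time-homogeneous Markov chain of order $m$ with all conditional densities in
$[1/B,B]$ has profile $\gamma_k=2\ln B$ for $k<m$ and $\gamma_k=0$ afterwards.
A time-homogeneous hidden Markov model whose transition and emission densities
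lie in $[1/B,B]$, with respect to probability measures, has profile
$\gamma_k=B^2(1-B^{-2})^k$. This holds for any hidden state space, by the
forgetting property of the filter \cite[Ch.~4]{CMR05}.

\paradot{The instantaneous bound}
Our main result needs no assumption on the prior, and $\mu$ need not belong
to $\M$.

\begin{theorem}\label{thMain}
Let $\mu$ and all $\nu\in\M$ have a profile $\gamma$ with
$\sum_k\gamma_k<\infty$. There is a constant $C$, depending only on $\gamma$,
such that for every prior and every $n\ge1$,
\[
 \E[h_n]\;\le\;d_n\;\le\;C\sqrt{D_n/n}.
\]
\end{theorem}

\begin{corollary}\label{coMain}
Under the assumptions of Theorem~\ref{thMain}:
\begin{itemize}
\item[$(a)$] $d_n\le C\sqrt{\ln w_\mu^{-1}/n}$. For the universal weights
$w_\nu=2^{-K(\nu)}$ on a class of computable environments containing $\mu$,
this is $C\sqrt{K(\mu)\ln2/n}$.
\item[$(b)$] If the set
${\cal N}_\eta=\{\nu:\limsup_n D_n(\mu\|\nu)/n\le\eta\}$ has positive prior
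mass for every $\eta>0$, then $d_n\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Part $(a)$ follows from \eqref{eqY}. For $(b)$, Jensen's inequality bounds
$D_n$ by $\ln w({\cal N}_\eta)^{-1}$ plus the prior average of $D_n(\mu\|\nu)$
over ${\cal N}_\eta$. Since $D_n(\mu\|\nu)\le2\gamma_0n$, Fatou's lemma gives
$\limsup D_n/n\le\eta$.
\end{proof}

Part $(b)$ answers Barron's question affirmatively for these classes of
dependent processes.

\paradot{Where the difficulty lies}
Lemma~\ref{leP} handles the first term of \eqref{eqIns}. The second term
vanishes if $\mu$ is i.i.d.\ with law $\kappa$. In general, however, an
insertion disturbs the true process as well. The Cauchy--Schwarz inequality
then gives only order $(1+\ln w_\mu^{-1})/\sqrt n$, which is useless for part
$(b)$. The proof instead repairs the disturbance by local resampling. Each
repair looks only a bounded distance ahead, so that it is hard to detect under
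all hypotheses at once. A round of repairs leaves a residual disturbance of at
most half the original size, and this closes the estimate
(Lemma~\ref{leCov}).

\paradot{The square root cannot be improved}
One might hope for $D_n/n$ in place of its square root. A random coding
construction rules this out.

\begin{theorem}\label{thLow}
There is an absolute constant $c>0$, and for each $v\in(0,\frac12]$ a number
$n_0$, with the following property. Let $|\X|$ be even and $\kappa$ uniform.
Let $0<\delta\le\frac12$ and $1\le m\le n/2$ satisfy $|\X|^m\ge n^2$ and
$\delta^2n\ge n_0$. Then there are a finite class of order-$m$ Markov chains
with conditional densities in $[1-\delta,1+\delta]$, containing the uniform
measure $\mu$, and a prior with $w_\mu=v$, such that
\[
 \E[h_n]\;\ge\;c\,\delta\sqrt{\ln w_\mu^{-1}/n}.
\]
\end{theorem}

These chains have profile $\gamma$ whenever $3\delta\le\gamma_{m-1}$. Taking
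$m=1$ shows that on large alphabets Theorem~\ref{thMain} has the optimal order
for every summable profile with $\gamma_0>0$. Taking $m=\lceil2\log_2n\rceil$
shows that for $\gamma_k=\gamma_0(k+1)^{-\alpha}$ with $\alpha>1$ it is optimal
within a factor $O((\log n)^\alpha)$ even on the binary alphabet.

\paradot{How much memory is too much}
A weaker bound survives when the profile is only square summable. For power
laws with exponent below $1/2$, an environment can run a reliable clock, and
magic numbers return.

\begin{theorem}\label{thPhase}
$(a)$ Let all $\nu\in\M$ have a profile $\gamma$ with
$\sum_k\gamma_k^2<\infty$, and let $\mu\in\M$ with $w_\mu>0$. Then, with $C$
depending only on $\gamma$,
\[
 d_n\;\le\;C\,\frac{\gamma_0+\dots+\gamma_n}{\sqrt{w_\mu\,n}}
 \qquad\mbox{for all }n\ge1 .
\]
$(b)$ Let $\gamma_k=\gamma_0(k+1)^{-\alpha}$ with $\gamma_0>0$ and
$0<\alpha<\frac12$. There is $c>0$ such that for every large $n$ there are two
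binary environments of profile $\gamma$ for which every predictor has
\[
 \E[h_n]\;\ge\;c\,(\ln n)^{-2\alpha/(1-2\alpha)}
\]
in at least one of the two.
\end{theorem}

For power-law profiles and fixed $w_\mu\in(0,\frac12]$, the worst-case error at
step $n$ thus behaves as follows.
\[
\begin{array}{c|c|c|c}
 0<\alpha<\frac12&\frac12<\alpha<1&\alpha=1&\alpha>1\\[2pt]\hline
 \rule{0pt}{14pt}\Omega\big((\ln n)^{-2\alpha/(1-2\alpha)}\big)
 &O(n^{1/2-\alpha})&O(n^{-1/2}\ln n)&O(n^{-1/2})
\end{array}
\]
The exponent $1/2$ is also the threshold for uniqueness of the stationary law
of such chains \cite{JO03,BHS18}. Our clock borrows from the non-uniqueness
examples \cite{BK93,BHS18} the idea of storing information in many weakly
biased symbols.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universal Sequence Prediction}\label{secU}

The class of all computable environments contains perfect clocks. The sequences
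$1^\infty$ and $1^{n-1}0^\infty$ have complexity at most $K(n)+O(1)$, and every
predictor makes a constant error on one of them at step $n$. So on exact data
no bound of the form $K(\mu)/n^c$ with $c>0$ is possible. We show that any
positive rate of spurious entries changes this. In this section $\X$ is finite,
$|\X|\ge2$, and $\kappa$ has full support.

\paradot{Clutter}
Fix $0<\eps<1$. At each step, independently with probability $\eps$, the record
receives a spurious symbol drawn from $\kappa$. Otherwise it receives the next
symbol of the source. The observer is not told which entries are spurious. A
source (semi)measure $\rho$ becomes the (semi)measure
\begin{equation}\label{eqCl}
 \rho^\eps(x)=\sum_{I\subseteq\{1,\dots,n\}}
 \eps^{|I|}(1-\eps)^{n-|I|}\rho(x_{-I}),\qquad x\in\X^n .
\end{equation}
This map is linear, so $\xi^\eps$ is the Bayes mixture of the cluttered
hypotheses with the original prior. Let $B$ be binomial$(n,\eps)$. Let $s_n$ be
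the standard deviation of $B/(\eps n)$, and let $\tau_n$ be half its mean
absolute deviation. Then
\[
 s_n=\sqrt{\frac{1-\eps}{\eps n}},\qquad \tau_n\le\frac{s_n}2,\qquad
 \frac{\tau_n}{s_n}\to\frac1{\sqrt{2\pi}} .
\]

\paradot{A bound for every environment}
No stationarity, mixing or positivity of the source is needed.

\begin{theorem}\label{thClut}
$(a)$ Let $\mu$ be any measure and $\xi$ any semimeasure with
$\xi\ge\e^{-L}\mu$. Then for every $n\ge1$,
\[
 d_n(\mu^\eps\|\xi^\eps)\;\le\;
 \tau_nL+s_n\big(\sqrt{2L}+\sqrt2\big)+\frac{L}{3\eps n}.
\]
$(b)$ Let $N\ge2$ and $\eta>0$. For infinitely many $n$ there are computable
deterministic sources $\mu_1,\dots,\mu_N$ such that every predictor $\rho$ has
\[
 \max_j\,d_n(\mu_j^\eps\|\rho)\;\ge\;(1-\eta)\,\tau_n\ln N .
\]
\end{theorem}

The uniform prior on $N$ sources has $L=\ln N$. Hence the leading term
$\tau_nL$ is optimal, including its constant and among all predictors, when
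first $n$ and then $L$ tend to infinity. Unlike in Corollary~\ref{coMain}, the
dependence on $L$ has to be linear.

\paradot{Magic numbers}
Let $\xi_U=\sum_\nu2^{-K(\nu)}\nu$ be the universal mixture over all lower
semicomputable semimeasures. Part $(a)$ applies with $L=K(\mu)\ln2$. For every
computable measure $\mu$ and every $n\ge1/\eps$ it gives
\begin{equation}\label{eqU}
 d_n(\mu^\eps\|\xi_U^\eps)\;=\;O\Big(\frac{K(\mu)}{\sqrt{\eps n}}\Big).
\end{equation}
The same holds for $M$, which dominates $\xi_U$ up to a constant factor. The
complexity of $n$ no longer appears. Any other computable corruption applied
before the clutter can be absorbed into $\mu$. The forged symbol hides among
about $\eps n$ spurious ones, much as a message hides under the ``privacy
blanket'' of \cite{BBGN19}.

\paradot{Random timing alone is not enough}
It is tempting to explain \eqref{eqU} by saying that step $n$ of the record is
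a random step of the source. That reasoning would apply equally to random
omissions, for which there is no alphabet-independent bound. Here is an example
based on secret sharing \cite{Sha79}.

Let $n\ge2$, let $\X=\mathbb F_q^2$, and let $\mu$ be i.i.d.\ uniform with
weight $\frac12$. Spread the other half evenly over the $q^{n-1}$ i.i.d.\
sources that are uniform on the graph of a polynomial of degree at most $n-2$.
Independent omissions change none of these sources. With probability at least
$1-n^2/q$, the first $n-1$ points have distinct abscissae. Exactly one
polynomial then fits, and its posterior weight is $\frac12$. So
$\E[h_n]\to2-\sqrt2$ as $q\to\infty$. The example also shows that the first
condition in \eqref{eqProf} cannot simply be dropped.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secD}

\paradot{Critique and problems}
All bounds are in expectation, which in Section~\ref{secU} includes the
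clutter. They do not exclude spikes on individual sequences. The constant in
Theorem~\ref{thMain} is large, and we have not tried to reduce it. Condition
\eqref{eqProf} excludes unbounded likelihood ratios, such as those of Gaussian
autoregressions. Theorem~\ref{thPhase} locates the transition, but leaves open
the case $\alpha=\frac12$ and the best rate for $\frac12<\alpha\le1$.
Theorem~\ref{thClut} requires that the clutter is present in the data and is
modelled by the predictor.

\paradot{Summary}
We obtained the following positive $(+)$ and negative $(-)$ results on the
error at a prescribed step.
\begin{itemize}\itemsep0pt
\item[$+$] With bounded log-densities and a summable profile, the error is
$O(\sqrt{D_n/n})$ for every prior.
\item[$+$] With fixed positive weight on the truth, polynomial decay persists
for all profiles $k^{-\alpha}$ with $\alpha>\frac12$.
\item[$+$] With clutter, a bound holds for all sources, and the universal
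mixture attains $O_\eps(K(\mu)/\sqrt n)$ on computable ones.
\item[$-$] The first bound has the optimal order on large alphabets, and the
general clutter bound has the optimal leading constant.
\item[$-$] For $0<\alpha<\frac12$, no predictor has a polynomial guarantee.
\end{itemize}

\paradot{Conclusion}
A Bayes mixture can concentrate its error on a prescribed step only if its
hypotheses are sensitive to one extra symbol in the record. Summably fading
memory removes this sensitivity, and so does clutter. In both cases prior
weight alone gives a guarantee for the next prediction, however large the class
is.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of Theorems \ref{thMain}, \ref{thLow}, \ref{thPhase}, and \ref{thClut}}

We repeatedly use $\sum_i(\e^{u_i}-1)\le\e^{\sum_iu_i}-1$ for $u_i\ge0$. The
standard normal density and distribution function are $\varphi$ and $\Phi$.

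\begin{lemma}\label{leCov}
Make the assumptions of Theorem~\ref{thMain}. Let $\Delta_t(x_{1:t})$,
$1\le t\le n$, be martingale differences under $\mu$ with $|\Delta_t|\le1$.
Then $\E[Y\sum_t\Delta_t]\le C_1\sqrt{nD_n}$, where $C_1$ depends only on
$\gamma$.
\end{lemma}

\paradot{Proof of Lemma \ref{leCov}}
\emph{Step 1: Blocks.}
Put $g=\sum_{k\ge0}\gamma_k$ and $H=1+2\e^{2g}$. Choose $\ell\ge1$ so large
that $\theta=\sum_{k\ge\ell}\gamma_k$ satisfies
\begin{equation}\label{eqTheta}
 2H\e^\theta(\e^\theta-1)\le\tfrac12 .
\end{equation}
Cut $x\in\X^n$ into blocks $z_1,\dots,z_m$ of length $\ell$, the last possibly
shorter. Write $z^{j\to a}$ for $z$ with block $j$ replaced by $a$. For
$\rho\in\M\cup\{\mu\}$, condition \eqref{eqProf} gives
$|\ln\rho(z_t|z_{<t})|\le\ell\gamma_0$. For $j<t$ it gives
\begin{equation}\label{eqBeta}
 \Big|\ln\frac{\rho(z_t|z_{<t}^{j\to a})}{\rho(z_t|z_{<t})}\Big|\le\beta_{t-j},
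 \qquad\mbox{where}\quad \beta_r=\sum_{k=(r-1)\ell}^{r\ell-1}\gamma_k .
\end{equation}
Note that $\sum_{r\ge1}\beta_r=g$ and $\sum_{r\ge2}\beta_r=\theta$.

Let $T$ be the supremum of $\E[Y\sum_{j=1}^m\Delta_j]$ over all
$\mu$-martingale differences $\Delta_j(z_{1:j})$ with $|\Delta_j|\le1$. It is
finite because $Y$ is bounded. Grouping terms shows that the quantity in the
lemma is at most $\ell T$. We now fix such block differences $\Delta_j$.

\emph{Step 2: Rewriting the martingale.}
Set $f_1=f_{m+1}=0$. Define recursively $e_j=\Delta_j+f_j$ for $j\le m$ and,
for $j<m$,
\begin{equation}\label{eqF}
 f_{j+1}(z_{1:j+1})=
 \frac{\int e_j(z_{<j}a)\,\mu(a|z_{<j})\,\mu(z_{j+1}|z_{<j}a)\,da}
      {\mu(z_{j+1}|z_{1:j})}.
\end{equation}
Then $\E[f_{j+1}|z_{1:j}]=\E[e_j|z_{<j}]$, so by induction both are zero.

Let $\eta_j=\sup_{z_{<j}}\E[\,|e_j|\,|z_{<j}]$. Since $e_j$ has conditional
mean zero, the numerator in \eqref{eqF} is unchanged if
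$\mu(z_{j+1}|z_{<j}a)$ is replaced by
\[
 \mu(z_{j+1}|z_{<j}a)-\e^{-g}\mu(z_{j+1}|z_{1:j}).
\]
This function is nonnegative by \eqref{eqBeta}, and its integral over $z_{j+1}$
is $1-\e^{-g}$. Therefore $\eta_{j+1}\le1+(1-\e^{-g})\eta_j$. As
$\eta_1\le1$, we get $\eta_j\le\e^g$ for all $j$. By \eqref{eqBeta} and
\eqref{eqF}, $|f_{j+1}|\le\e^g\eta_j\le\e^{2g}$.

Put $b_j=e_j-f_{j+1}$. Let $\pi_j(a)$ be the $\mu$-conditional density of block
$j$ given $z_{<j}$ and $z_{j+1}$. It is proportional to
$\mu(a|z_{<j})\mu(z_{j+1}|z_{<j}a)$, without the second factor if $j=m$. We
have
\begin{equation}\label{eqB}
 \sum_jb_j=\sum_j\Delta_j,\qquad |b_j|\le H,\qquad
 \int b_j(z^{j\to a})\,\pi_j(a)\,da=0 .
\end{equation}
To check the last identity for $j<m$, integrate $e_j$ and $f_{j+1}$ over $z_j$
against $\mu(z_j|z_{<j})\mu(z_{j+1}|z_{1:j})$. Both integrals equal the
numerator in \eqref{eqF}, which does not depend on $z_j$. For $j=m$ the
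identity is $\E[e_m|z_{<m}]=0$.

\emph{Step 3: Resampling kernels.}
Let $q_j(z)=\pi_j(z_j)(H+b_j(z))$. This function depends on no block after
$j+1$. By \eqref{eqB} it is nonnegative and has integral $H$ over $z_j$. Let
$W_j$ be the kernel that discards block $j$ and redraws it from the density
$q_j/H$. Put $A_\rho=H\sum_jS^{W_j}_\rho$, that is,
\[
 A_\rho=\sum_{j=1}^m(V_j^\rho-H),\qquad
 V^\rho_j(z)=q_j(z)\,\frac{\int\rho(z^{j\to a})\,da}{\rho(z)} .
\]
Lemma~\ref{leK} with $n'=n$, summed over $j$, gives
\begin{equation}\label{eqA}
 \E[YA_\mu]\le\E[A_\xi].
\end{equation}

For $\rho\in\M\cup\{\mu\}$, let $V^\rho_{j,t}$ be the $\rho$-conditional
expectation of $V^\rho_j$ given $z_{1:t}$. Direct integration gives
$V^\rho_{j,t}=H$ for $t<j$, and
\begin{equation}\label{eqV}
 V^\rho_{j,t}=q_j(z)\,\frac{\int\rho(z_{1:t}^{j\to a})\,da}{\rho(z_{1:t})}
 \qquad\mbox{for }t\ge\min(j+1,m).
\end{equation}
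By \eqref{eqBeta}, for $t\ge j+2$ we have
\begin{equation}\label{eqV2}
 \e^{-\beta_{t-j}}V^\rho_{j,t-1}\le V^\rho_{j,t}
 \le\e^{\beta_{t-j}}V^\rho_{j,t-1}.
\end{equation}
Both $\pi_j$ and $\int\rho(z^{j\to a})da/\rho(z)$ are at most
$\e^{\ell\gamma_0+g}$. Hence
$0\le V^\rho_{j,t}\le c_2:=2H\e^{2\ell\gamma_0+2g}$.

The $t$-th martingale difference of $A_\rho$ under $\rho$ is
$\sum_{j\le t}(V^\rho_{j,t}-V^\rho_{j,t-1})$. In absolute value, the terms
$j=t$ and $j=t-1$ contribute at most $c_2$ each. By \eqref{eqV2} the others
contribute at most $c_2(\e^\theta-1)\le c_2$ in total. Lemma~\ref{leP} now
gives
\begin{equation}\label{eqA2}
 \E[A_\xi]\le3c_2\sqrt{2nD_n}.
\end{equation}

\emph{Step 4: The residual.}
For $\rho=\mu$ and $t=\min(j+1,m)$, the fraction in \eqref{eqV} equals
$1/\pi_j(z_j)$. So $V^\mu_{j,t}=H+b_j\le2H$ at that time, and by \eqref{eqV2}
it stays at most $2H\e^\theta$ afterwards. With \eqref{eqB} we obtain
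\[
 A_\mu=\sum_j\Delta_j+\sum_tR_t,\qquad
 R_t=\sum_{j\le t-2}(V^\mu_{j,t}-V^\mu_{j,t-1}).
\]
The $R_t$ are $\mu$-martingale differences, and
$|R_t|\le2H\e^\theta(\e^\theta-1)\le\frac12$ by \eqref{eqV2} and
\eqref{eqTheta}. Thus $-\E[Y\sum_tR_t]\le T/2$. Together with \eqref{eqA} and
\eqref{eqA2}, this gives
\[
 \E\Big[Y\sum_j\Delta_j\Big]\le3c_2\sqrt{2nD_n}+T/2 .
\]
Taking the supremum yields $T\le6c_2\sqrt{2nD_n}$. \qed

\paradot{Proof of Theorem \ref{thMain}}
Let $\nu$ have profile $\gamma$, and put $\gamma_{-1}=\gamma_0$. Define
$N_{i,t}=1$ for $t<i$ and
\[
 N_{i,t}=\frac{\nu(x_{<i}x_{i+1:t})}{\nu(x_{1:t})}\qquad\mbox{for }t\ge i.
\]
For $t=i$ the ratio $N_{i,t}/N_{i,t-1}$ is $1/\nu(x_i|x_{<i})$. For $t>i$ it is
the ratio of two conditional densities of $x_t$ whose histories end in the same
$t-i-1$ symbols. In both cases it has conditional mean $1$ under $\nu$, and its
logarithm has absolute value at most $\gamma_{t-i-1}$. Hence $nS_\nu$ is a sum
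of $\nu$-martingale differences:
\begin{equation}\label{eqN}
 nS_\nu=\sum_{t=1}^n\Delta^\nu_t,\qquad
 \Delta^\nu_t=\sum_{i\le t}(N_{i,t}-N_{i,t-1}),
\end{equation}
where
\begin{equation}\label{eqN2}
 |N_{i,t}-N_{i,t-1}|\le N_{i,t-1}(\e^{\gamma_{t-i-1}}-1).
\end{equation}
With $g=\sum_{k\ge0}\gamma_k$ we have $N_{i,t}\le\e^{2g}$, and so
$|\Delta^\nu_t|\le\e^{4g}$. Lemma~\ref{leP} gives
$\E[S_\xi]\le\e^{4g}\sqrt{2D_n/n}$. Lemma~\ref{leCov}, applied to
$-\e^{-4g}\Delta^\mu_t$, gives $-\E[S_\mu Y]\le\e^{4g}C_1\sqrt{D_n/n}$. Insert
both bounds into \eqref{eqIns}. \qed

\paradot{Proof of Theorem \ref{thLow}}
Let $\chi:\X\to\{\pm1\}$ take both values equally often. Draw independent
uniformly random tables $c_1,\dots,c_N:\X^m\to\{\pm1\}$, with $N$ chosen below.
Put
\[
 \nu_j(a|x_{<t})=1+\delta\,c_j(x_{t-m:t-1})\,\chi(a)\qquad\mbox{for }t>m,
\]
and $\nu_j(a|x_{<t})=1$ for $t\le m$. Give $\mu$ weight $v$ and each $\nu_j$
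weight $(1-v)/N$. It suffices to prove the bound on average over the tables.

Two different windows of length $m$, overlapping or not, coincide with
$\mu$-probability $|\X|^{-m}$. So with probability at least $\frac12$ all such
windows of $x_{<n}$ are distinct. Fix such an $x_{<n}$. For the rest of this
proof, $\P$ and $\E$ refer to the tables.

With $n'=n-1-m$, the likelihoods $R_j=\nu_j(x_{<n})$ are independent copies of
$R=(1+\delta)^B(1-\delta)^{n'-B}$, where $B$ is binomial$(n',\frac12)$. Let
$p_j$ be the posterior weight of $\nu_j$. The predictive density is
$1+u\chi(a)$ with $u=\delta\sum_jp_jc_j(x_{n-m:n-1})$. The table entries in
this sum are independent of the $p_j$, and $h_n\ge u^2/5$. Hence
\begin{equation}\label{eqH}
 \E[h_n]\ge\tfrac15\delta^2N\,\E[p_1^2].
\end{equation}

Let $Q$ be the law with density $R$ relative to $\P$. Under $Q$, the variable
$B$ is binomial$(n',\frac{1+\delta}2)$, and its standard deviation $\sigma$ is
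of order $\sqrt n$. Let $r$ be the least value with $Q[R\le r]>v$. Then
\[
 \E[R\,1_{R<r}]=Q[R<r]\le v\qquad\mbox{and}\qquad r\ge Q[R\le r]>v .
\]
Take $N=\lceil r/v\rceil$, so that $r\le Nv\le2r$.

Consecutive values of $R$ have ratio
$\frac{1+\delta}{1-\delta}\in[\e^{2\delta},\e^{3\delta}]$. So $[r,3r]$ contains
between $1/(3\delta)$ and $1+1/\delta$ of them. As $\delta^2n\to\infty$, the
latter number is $o(\sigma)$. Let $y=\Phi^{-1}(v)$. For $n_0$ large, the local
limit theorem for the binomial distribution gives
\[
 Q[r\le R\le3r]\ge\frac{\varphi(y)}{6\delta\sigma},\qquad
 \P[R\ge r]\le\frac1{r\sigma}\sum_{k\ge0}\Big(\frac{1-\delta}{1+\delta}\Big)^k
 \le\frac1{r\sigma\delta}.
\]
In particular $N\,\P[R\ge r]\le2/(v\sigma\delta)\le\frac14$ for $n_0$ large. By
Markov's inequality, $\sum_{j\ge2}R_j1_{R_j<r}$ exceeds $4Nv$ with probability
at most $\frac14$. So $\sum_{j\ge2}R_j\le4Nv$ with probability at least
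$\frac12$. If in addition $r\le R_1\le3r$, then
\[
 p_1\ge\frac{r/2}{Nv+3r+4Nv}\ge\frac1{26}.
\]
These two events are independent, and
$N\,\P[r\le R\le3r]\ge Q[r\le R\le3r]/(3v)$. Therefore $N\E[p_1^2]$ is at least
an absolute constant times $\varphi(y)/(v\delta\sqrt n)$. By the Gaussian tail
asymptotics, $\varphi(y)/v$ is at least an absolute constant times
$\sqrt{\ln v^{-1}}$ for $v\le\frac12$. Insert this into \eqref{eqH}. \qed

\paradot{Proof of Theorem \ref{thPhase}$(a)$}
Formulas \eqref{eqN} and \eqref{eqN2} hold for every profile. They show that
the second moment of $N_{i,t}$ under $\nu$ is at most
$\prod_{k\ge-1}(1+(\e^{\gamma_k}-1)^2)$, which is finite. By the triangle
inequality, $\|\Delta^\nu_t\|_{L^2(\nu)}\le C'(\gamma_0+\dots+\gamma_n)$, with
$C'$ depending only on $\gamma$. By orthogonality,
\[
 \|S_\nu\|_{L^2(\nu)}\le s:=C'(\gamma_0+\dots+\gamma_n)/\sqrt n .
\]
Jensen's inequality gives $\int\xi S_\xi^2\le s^2$. Since $\mu\le\xi/w_\mu$, it
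follows that $\E[S_\xi]\le s/\sqrt{w_\mu}$. With $L=\ln w_\mu^{-1}$,
\eqref{eqY} gives $\E[Y^2]\le L^2+2\le2/w_\mu$, so
$|\E[S_\mu Y]|\le s\sqrt{2/w_\mu}$. Now apply \eqref{eqIns}. \qed

\paradot{Proof of Theorem \ref{thPhase}$(b)$}
Let $\X=\{\pm1\}$ with $\kappa$ uniform. Put
$m=\lceil(C_2\ln n)^{1/(1-2\alpha)}\rceil$ and $\delta=\gamma_m/3$. For a
suitable constant $C_2$ and all large $n$ we have $m<n$, $\delta\le\frac12$ and
$\delta^2m\ge8\ln(2n^2)$.

Draw independent uniform signs $y_1,\dots,y_{n-1}$. Given these, draw
$x_1,\dots,x_{n-1}$ independently with densities $1+\delta y_tx_t$. For
$t,u\in\{m+1,\dots,n\}$ let
\[
 G_{t,u}=\sum_{i=1}^mx_{t-i}\,y_{u-i}.
\]
For $u=t$ the summands are independent signs of mean $\delta$. For $u\ne t$
they are independent uniform signs. Indeed, in order of decreasing $i$, each
summand contains a uniform sign whose index exceeds all other indices used so
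far. By Hoeffding's inequality, each of the events $G_{t,t}\le\delta m/2$ and
$G_{t,u}\ge\delta m/2$ ($u\ne t$) has probability at most
$\e^{-\delta^2m/8}\le1/(2n^2)$. So we can fix $y_{<n}$ such that, with
probability at least $\frac12$ over $x_{<n}$, none of these events occurs. Call
such strings $x_{<n}$ good.

Define a clock $c(x)$ on histories. If $x$ has length $t-1<m$, let $c(x)=t$.
Otherwise let $c(x)$ be the least $u\in\{m+1,\dots,n\}$ that maximizes the
inner product of the last $m$ symbols of $x$ with $y_{u-m:u-1}$. Define
\[
 \mu_\pm(a|x)=1+\delta\,y_{c(x)}\,a,\qquad\mbox{with }y_n=\pm1
 \mbox{ respectively}.
\]
Both environments are Markov of order $m$, with conditional densities in
$[1-\delta,1+\delta]$. Since $\ln\frac{1+\delta}{1-\delta}\le3\delta=\gamma_m$,
both have profile $\gamma$.

On a good string, $c(x_{<t})=t$ for all $t\le n$. There $\mu_+$ and $\mu_-$
both equal the product density above, so the good strings have probability at
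least $\frac12$. After a good string the two conditional densities are
$1\pm\delta a$. Their squared Hellinger distance is
$2-2\sqrt{1-\delta^2}\ge\delta^2$. By the triangle inequality, the two values
of $h_n$ for any prediction add up to at least $\delta^2/2$. So one of the two
expected errors is at least $\delta^2/8$, which has the stated order. \qed

\paradot{Proof of Theorem \ref{thClut}$(a)$}
We apply \eqref{eqIns} to $\mu^\eps$ and $\xi^\eps$. These are positive and
satisfy $\xi^\eps\ge\e^{-L}\mu^\eps$. In this proof $Y$ and $\E$ refer to this
pair, and $\E$ includes the random set $I$ of spurious positions. Let
$P(I)=\eps^{|I|}(1-\eps)^{n-|I|}$ and $U=|I|/(\eps n)-1$.

In $\sum_i\rho^\eps(x_{-i})$, each set $I$ occurs once for every $i\in I$, with
weight $P(I)/\eps$. Hence
\[
 S_{\rho^\eps}(x)=\sum_IU\,\frac{P(I)\rho(x_{-I})}{\rho^\eps(x)}
\]
is the posterior mean of $U$. Write $Y=Y_+-Y_-$ for the positive and negative
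parts. By \eqref{eqY} and the Cauchy--Schwarz inequality,
\[
 -\E[S_{\mu^\eps}Y]=-\E[UY_+]+\E[UY_-]\le L\tau_n+\sqrt2\,s_n .
\]

For the other term we argue as in Lemma~\ref{leP}. We use
$\int\xi(x_{-I})\,dx\le1$ and Bernstein's bound on the moment generating
function of a binomial variable. For $0<\lambda<3$,
\[
 \lambda\eps n\,\E[S_{\xi^\eps}]
 \le L+\ln\sum_IP(I)\,\e^{\lambda(|I|-\eps n)}
 \le L+\frac{n\eps(1-\eps)\lambda^2}{2(1-\lambda/3)} .
\]
Optimizing over $\lambda$ gives
$\E[S_{\xi^\eps}]\le s_n\sqrt{2L}+L/(3\eps n)$. \qed

\paradot{Proof of Theorem \ref{thClut}$(b)$}
Call two of the symbols $0$ and $1$. Let $\mu_j$ be the sequence
$0^t(1^j0^{N-j})^\infty$. Draw $J$ uniformly from $\{1,\dots,N\}$ and the
record $x$ from $\mu_J^\eps$. Let $F_n$ be the mutual information between $J$
and $x_{1:n}$. For every predictor $\rho$, the average of
$d_n(\mu_j^\eps\|\rho)$ over $j$ is at least $F_n-F_{n-1}$, because the
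posterior mixture minimizes this average.

Let $Z$ be the position in the record of the $t$-th source symbol. It is
independent of $J$ and is a sum of $t$ independent geometric variables. Its
mean is $\bar n=t/(1-\eps)$ and its standard deviation is $1/s_{\bar n}$. Fix
$y\ge0$, put $n=\lfloor\bar n+y/s_{\bar n}\rfloor$, and let $t\to\infty$. Then
$\P[Z<n]\to\Phi(y)$. We claim that
\begin{equation}\label{eqMI}
 F_n\to\Phi(y)\ln N .
\end{equation}

Revealing $Z$ gives $F_n\le\P[Z<n]\ln N$. For the converse, consider the
frequency of ones among the last $\lceil n^{1/4}\rceil$ entries. Outside an
event of vanishing probability, it is $\eps\kappa(1)+o(1)$ if $Z\ge n$, and it
is $\eps\kappa(1)+(1-\eps)J/N+o(1)$ if $Z<n-\lceil n^{1/4}\rceil$. The
remaining range of $Z$ has vanishing probability. So some function of
$x_{1:n}$ with values in $\{0,\dots,N\}$ equals $J\cdot1_{Z<n}$ with
probability tending to one. The mutual information between $J$ and
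$J\cdot1_{Z<n}$ is $\P[Z<n]\ln N$. This proves \eqref{eqMI}.

Now fix $y>0$ so small that $\Phi(y)-\frac12>(1-\eta/2)\,y/\sqrt{2\pi}$. By
\eqref{eqMI}, $F_n$ grows by $(\Phi(y)-\frac12+o(1))\ln N$ during the
$y/s_{\bar n}+O(1)$ steps after $\bar n$. Throughout this range
$\tau_n=(1+o(1))s_{\bar n}/\sqrt{2\pi}$. So for every large $t$, one of these
steps has $F_n-F_{n-1}\ge(1-\eta)\tau_n\ln N$. \qed

\end{document}
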